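\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\hgt}{ht}
\allowdisplaybreaks

\title{Sharp rates in the deep-layer limit of the basic forward-backward-splitting induced network:\\ the role of the regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The basic forward-backward-splitting (FBS) network unrolls the proximal gradient method for a convex regularizer $\cR$. Lin and Wu proved that its training problem converges, without a rate, to a control problem for a differential inclusion. We study how fast the optimal training loss converges in the number $N$ of layers, assuming only that the parameters of each layer lie in a compact set. The answer depends on the geometry of $\cR$. The gap is always $O(N^{-1/2})$. For positively homogeneous $\cR$, it is $O(N^{-1})$ uniformly over bounded data if and only if $\cR$ is polyhedral. If such an $\cR$ is semialgebraic and not polyhedral, the worst-case exponent is at most $2/3$. For tree-structured sums of $\ell_q$ norms of height $L$, with $1<q\le2$, the sharp exponent is $1/(2-(1-1/q)^L)$, which equals $2/3$ for the group lasso. On $P\times P$ images, the exponent is $1$ for anisotropic total variation and within $4^{1-P}$ of $1/2$ for isotropic total variation. The fractional lower bounds are attained by fixed finite training sets, with the squared loss and box constraints.
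\end{abstract}

\section{Introduction}

This paper concerns the basic FBS-network of Lin and Wu \cite{LW1,LW2}, in which every iteration of the FBS algorithm has its own learnable matrix, step size and regularization weight. We ask how many layers are needed for its optimal training loss to reach that of the deep-layer limit system up to a given accuracy.

Continuous-time models of deep networks were proposed in \cite{E}, and $\Gamma$-convergence of the training problem was proved for residual networks in \cite{TvG}. Unrolled networks such as LISTA \cite{GL} contain a proximal step, so their limits are differential inclusions with a discontinuous right-hand side. For the basic FBS-network, \cite{LW1} treats the forward systems and \cite{LW2} proves $\Gamma$-convergence of the learning problems. The convergence of minimizers in \cite{LW2} is qualitative, and it requires the admissible parameters to be equi-continuous in $L^p$ as functions of the layer. All convex regularizers are on an equal footing in that theory.

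Rates are known for related discretizations. The implicit Euler scheme has order one for subgradient flows whose forcing is constant or of bounded variation \cite{Rulla,NSV}. Square-root estimates are available for one-sided Lipschitz and monotone inclusions \cite{DF,CS}. For control systems that are smooth in the state, first-order results appear in \cite{Veliov,Sandberg,SBD}. Closest to our polyhedral upper bound is the Lipschitz continuity of polyhedral Skorokhod maps \cite{DI,KV}. The learning problem combines two difficulties: the dynamics is discontinuous in the state, and nearly optimal parameters may oscillate from one layer to the next. Their interaction produces a whole range of exponents. Our contributions are the following.

\begin{itemize}
\item We prove the rate $N^{-1/2}$ for every regularizer admitted in \cite{LW2}, with no equi-continuity assumption and a dimension-free constant (Theorem \ref{thm:general}).
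\item We show that a positively homogeneous regularizer has order one if and only if it is polyhedral (Theorems \ref{thm:poly} and \ref{thm:iff}). For semialgebraic ones, the best exponent never lies strictly between $2/3$ and $1$ (Theorem \ref{thm:curved}).
\item We find the exact exponent for all tree-structured sums of $\ell_q$ norms, $1<q\le 2$, and show that isotropic total variation is almost as slow as possible (Theorems \ref{thm:tree} and \ref{thm:sharp}).
\item We deduce that, for almost all labels, the trained outputs converge at a rate and are stable uniformly in the depth (Theorem \ref{thm:stab}).
\end{itemize}

The resulting worst-case gaps are listed below.
\begin{center}
\begin{tabular}{ll}
\toprule
Regularizer & Worst-case gap\\
\midrule
polyhedral ($\ell_1$, $\ell_\infty$, anisotropic total variation) & $N^{-1}$\\
group lasso, with a group of size at least two & $N^{-2/3}$\\
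$\ell_q$ norm on $\R^n$, $1<q\le2$, $n\ge2$ & $N^{-q/(q+1)}$\\
tree-structured group lasso of height $L$ & $N^{-2^L/(2^{L+1}-1)}$\\
isotropic total variation on $P\times P$ images & between $N^{-1/2-4^{1-P}}$ and $N^{-1/2}$\\
any non-polyhedral semialgebraic norm & between $N^{-2/3}$ and $N^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, the exponent of the $\ell_q$ norm tends to $1/2$ as $q\downarrow1$, although it equals $1$ at $q=1$.

Section \ref{sec:form} sets up the problems. Upper bounds are proved in Section \ref{sec:upper} and lower bounds in Section \ref{sec:lower}. Section \ref{sec:stab} deals with stability, and Section \ref{sec:concl} lists what remains open. The classical results that we use are stated in the appendix.

\section{Learning problems of the basic FBS-network and its deep-layer limit system}\label{sec:form}

\subsection{The two learning problems}

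The parameter of a layer is $u=(A,\alpha,\lambda)\in\R^{m\times n}\times[0,\infty)^2$. We put
\[
G(u)=\alpha A^\top A,\qquad B(u)=\alpha A^\top,\qquad \theta(u)=\alpha\lambda,\qquad \varphi(u)=(\|A\|_2^p,\alpha^p,\lambda^p),
\]
where $p\ge1$ is fixed. Rescaling $\alpha$, we take the time horizon to be $1$, and we write $h=1/N$ and $\Omega_k=[kh,(k+1)h)$. For an initial state $x^0\in\R^n$ and an observation $b\in\R^m$, the network and its limit system are
\begin{align}
x^{k+1}&=x^k+h\big(-G(u^k)x^k+B(u^k)b-\theta(u^k)\xi^{k+1}\big), && \xi^{k+1}\in\partial\cR(x^{k+1}),\label{eq:net}\\
\dot{\bm x}&=-G(\bm u)\bm x+B(\bm u)b-\theta(\bm u)\bm\xi,\quad \bm x(0)=x^0, && \bm\xi(t)\in\partial\cR(\bm x(t))\ \text{a.e.}\label{eq:lim}
\end{align}
Given training data $(x_j^0,b_j,y_j)_{j=1}^J$, the optimal values of the learning problems are
\begin{align*}
V_N&=\min_{u^0,\dots,u^{N-1}\in U}\Big\{\frac1J\sum_{j=1}^J\mathcal L(x_j^N;y_j)+\Psi\Big(h\sum_{k=0}^{N-1}\varphi(u^k)\Big)\Big\},\\
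V&=\inf_{\bm u:[0,1]\to U\text{ measurable}}\Big\{\frac1J\sum_{j=1}^J\mathcal L(\bm x_j(1);y_j)+\Psi\Big(\int_0^1\varphi(\bm u)\dd t\Big)\Big\}.
\end{align*}
Throughout, $|\cdot|$ is the Euclidean norm and we assume the following.

\smallskip
(A1) $\cR:\R^n\to\R$ is convex, $0\in\partial\cR(0)$, and $|\xi|\le M\max\{1,|x|\}$ for all $\xi\in\partial\cR(x)$.

(A2) $\mathcal L:\R^n\times\R^n\to\R$ and $\Psi:\R^3\to\R$ are locally Lipschitz.

(A3) $U$ is a nonempty compact set of parameters.
\smallskip

Condition (A1) collects the assumptions on $\cR$ in \cite{LW2}. Under it, \eqref{eq:lim} has a unique absolutely continuous solution for every bounded measurable control \cite[Thm.~3.2]{LW1}. The penalties of \cite{LW2} correspond to $\Psi(t_1,t_2,t_3)=\sum_i\beta_i\psi(t_i)$. By the \emph{squared loss} we mean $\mathcal L(x;y)=\frac12|x-y|^2$.

\begin{definition}
The regularizer $\cR$ \emph{has order} $\kappa$ if, for all $m,U,p,\mathcal L,\Psi,J$ and every bounded set of training data, there is $C$ such that $|V_N-V|\le CN^{-\kappa}$ for all $N$ and all data in that set.
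\end{definition}

No regularizer has order greater than one. Indeed, take the squared loss, $J=m=1$, $U=\{(e_1^\top,1,0)\}$, $x^0=e_1$, $b=0$ and $y=0$. Then $2(V-V_N)=e^{-2}-(1-1/N)^{2N}\sim e^{-2}/N$.

\subsection{Basic estimates and further notations}

The letters $C$ and $c$ denote positive constants that do not depend on $N$ or on the choice of admissible parameters.

\begin{lemma}\label{lem:basic}
Let $\mu$ bound $\|G(u)\|_2$, $|B(u)b|$, $\theta(u)$ for $u\in U$, as well as $|x^0|$.
\begin{itemize}
\item[(1)] All states of \eqref{eq:net} and \eqref{eq:lim} have norm at most $r=2\mu e^\mu$. The subgradients and the velocities $(x^{k+1}-x^k)/h$ and $\dot{\bm x}$ are bounded in terms of $\mu$ and $M$.
\item[(2)] Let a tilde denote a second network with layers in $U$, whose subgradients are bounded by $\tilde M$. Write $G_k=G(u^k)$, and similarly for the other coefficients. With $\Gamma=\max_U\|G\|_2$,
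\[
\max_k|x^k-\tilde x^k|\le e^{\Gamma}\Big(|x^0-\tilde x^0|+h\sum_k\big(|(G_k-\tilde G_k)\tilde x^k|+|B_kb-\tilde B_k\tilde b|+\tilde M|\theta_k-\tilde\theta_k|\big)\Big).
\]
\item[(3)] If $u^k\equiv u$ and $\bm u\equiv u$, then $|x^N-\bm x(1)|\le Ch$.
\end{itemize}
\end{lemma}

These estimates are standard, and the proof is in the appendix.

We call $\cR$ \emph{polyhedral} if it is a maximum of finitely many affine functions. A family $\mathcal G$ of nonempty subsets of $\{1,\dots,n\}$ is a \emph{tree} if any two members are disjoint or nested. For $I\in\mathcal G$, let $\hgt(I)$ be the largest $i$ for which there is a chain $I=I_1\supsetneq\dots\supsetneq I_i$ in $\mathcal G$ with $|I_i|\ge2$. Singletons have height $0$. The height of $\mathcal G$ is $L=\max_I\hgt(I)$. The associated regularizer \cite{JMOB} is
\begin{equation}\label{eq:tree}
\cR(x)=\sum_{I\in\mathcal G}\omega_I\|x_I\|_q,\qquad \omega_I>0,\quad 1<q\le2 .
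\end{equation}
The group lasso has $q=2$ and $L=1$. We always write
\[
s=\frac q{q-1}\ge2,\qquad \kappa_{q,L}=\frac1{2-s^{-L}}.
\]

If $\zeta\in\partial\|\cdot\|_q(x)$ and $\|\zeta'\|_s\le1$, then
\begin{equation}\label{eq:clark}
\ip{\zeta-\zeta'}{x}=2\|x\|_q-\ip{\zeta+\zeta'}{x}\ge2\|x\|_q\Big(1-\Big\|\frac{\zeta+\zeta'}2\Big\|_s\Big)\ge c\,|x|\,|\zeta-\zeta'|^s .
\end{equation}
The last step uses Clarkson's inequality and $(1-t)^{1/s}\le1-t/s$.

\section{Convergence rates from the learning problem of the network to that of the limit system}\label{sec:upper}

We first reduce the problem to a comparison of two perturbed trajectories with the same control.

\subsection{Reduction to perturbed trajectories}

\begin{definition}
Let $r$ be as in Lemma \ref{lem:basic}. A \emph{$\delta$-trajectory} for $(\bm u,x^0,b)$ is a Lipschitz curve $\bm z$ with $\bm z(0)=x^0$ such that, for a.e.\ $t$,
\[
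\dot{\bm z}(t)\in-G(\bm u(t))z^\flat+B(\bm u(t))b-\theta(\bm u(t))\,\partial\cR(z^\sharp)
\]
for some points $z^\flat,z^\sharp$ of norm at most $r$ and within distance $\delta$ of $\bm z(t)$. We call $\cR$ \emph{$\kappa$-stable}, where $0<\kappa\le1$, if any two $\delta$-trajectories for the same $(\bm u,x^0,b)$ satisfy $|\bm z_1(1)-\bm z_2(1)|\le C\delta^\kappa$, with $C$ depending only on $\cR$ and $\mu$.
\end{definition}

Averaging a control over $\Omega_k$ does not preserve the averages of $G$, $B$ and $\theta$, which are nonlinear in $u$. We select values of the control instead, in the spirit of sum-up rounding \cite{SBD}.

\begin{lemma}\label{lem:select}
Let $F:[0,1]\to\R^d$ be measurable, with $|F|\le M_F$ on a set $\Omega$ of full measure. There are $t_k\in\Omega\cap\Omega_k$ such that
\[
\Big|h\sum_{k<i}F(t_k)-\int_0^{ih}F\dd t\Big|\le4dM_Fh,\qquad i=1,\dots,N.
\]
\end{lemma}

\begin{proof}
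The mean $F_k$ of $F$ over $\Omega_k$ lies in the convex hull of $F(\Omega\cap\Omega_k)$. Apply Theorem \ref{thm:BG} to the sets $(F(\Omega\cap\Omega_k)-F_k)/(2M_F)$.
\end{proof}

\begin{proposition}\label{prop:reduce}
If $\cR$ is $\kappa$-stable, then it has order $\kappa$. If moreover $\lambda\ge\lambda_0>0$ on $U$, then the constant depends on the data only through a bound on the individual samples, and not on $J$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} Take optimal layers $u^k$, and let $\bar{\bm u}=u^k$ on $\Omega_k$. The piecewise linear interpolant of the network states is a $Ch$-trajectory for $\bar{\bm u}$, with $z^\flat=x^k$ and $z^\sharp=x^{k+1}$. The exact solution for $\bar{\bm u}$ is one as well. The two penalties coincide, so $V\le V_N+Ch^\kappa$.

\textbf{Step 2:} Take any control $\bm u$, with solutions $\bm x_j$. Apply Lemma \ref{lem:select} to $F=(\dot{\bm x}_1,\dots,\dot{\bm x}_J,\varphi(\bm u))$, on the set where \eqref{eq:lim} holds for all $j$. Put $u^k=\bm u(t_k)$, and let $\bar{\bm u}$ be the corresponding piecewise constant control. Define $\bm z_j(0)=x_j^0$ and $\dot{\bm z}_j=\dot{\bm x}_j(t_k)$ on $\Omega_k$.

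Then $\|\bm z_j-\bm x_j\|_\infty\le Ch$. Hence $\bm z_j$ is a $Ch$-trajectory for $\bar{\bm u}$, with $z^\flat=z^\sharp=\bm x_j(t_k)$. Comparing it with the interpolant of the network gives $|x_j^N-\bm x_j(1)|\le Ch^\kappa$. The penalties differ by $O(h)$. Taking the infimum over $\bm u$ yields $V_N\le V+Ch^\kappa$.

\textbf{Step 3:} Suppose that $\lambda\ge\lambda_0$. We replace Step 2 by a selection that ignores the data: apply Lemma \ref{lem:select} to $F=(G,B,\theta,\varphi)(\bm u)$, and define $\bar{\bm u}$ accordingly. Let $\Theta$ and $\bar\Theta$ be the primitives of $\theta(\bm u)$ and $\theta(\bar{\bm u})$ that vanish at $0$. Thus $\|\Theta-\bar\Theta\|_\infty\le Ch$.

Fix a sample. Since $\alpha\le\theta/\lambda_0$, we have $|\dot{\bm x}|\le C\theta(\bm u)$. There are therefore $C$-Lipschitz maps $X,\Xi$ on $[0,\Theta(1)]$ with
\[
\bm x(t)=X(\Theta(t)),\qquad \int_0^t\theta(\bm u)\bm\xi=\Xi(\Theta(t)).
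\]
The map $\Theta$ sends null sets, and also the set $\{\theta(\bm u)=0\}$, to null sets. The chain rule thus gives $\Xi'\in\partial\cR(X)$ a.e. Beyond $\Theta(1)$, extend $X$ as a constant and $\Xi$ affinely so that this inclusion persists. Set
\[
\bm z(t)=x^0+\int_0^t\big(-G(\bar{\bm u})\bm x+B(\bar{\bm u})b\big)-\Xi(\bar\Theta(t)).
\]
Integration by parts shows that $\int_0^t(G(\bm u)-G(\bar{\bm u}))\bm x=O(h)$, and so $\|\bm z-\bm x\|_\infty\le Ch$. Hence $\bm z$ is a $Ch$-trajectory for $\bar{\bm u}$, with $z^\flat=\bm x(t)$ and $z^\sharp=X(\bar\Theta(t))$. We conclude as in Step 2. No constant in Steps 1 and 3 involves $J$.
\end{proof}

We verify $\kappa$-stability with the following criterion.

\begin{lemma}\label{lem:lyap}
Suppose that for each $\delta\in(0,1]$ there is a function $\Phi(z)=\max_i(|P_iz|^2+c_i)$, built from finitely many orthogonal projections $P_i$, such that $\Phi(z)\ge|z|^2$, $\Phi(0)\le C\delta^{2\kappa}$, and
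\begin{equation}\label{eq:lyap}
-\ip{\xi_1-\xi_2}{\hat z}\le C\delta^{2\kappa}.
\end{equation}
Here \eqref{eq:lyap} is required whenever $\hat z=P_iz$ for a maximizing index $i$, and $\xi_1\in\partial\cR(z_1^\sharp)$, $\xi_2\in\partial\cR(z_2^\sharp)$ for points of norm at most $r$ whose difference $e=z_1^\sharp-z_2^\sharp$ satisfies $|e-z|\le2\delta$. If $C$ is independent of $\delta$, then $\cR$ is $\kappa$-stable.
\end{lemma}

\begin{proof}
The case $\delta>1$ is trivial because velocities are bounded. For $\delta\le1$, the difference $\bm z$ of two $\delta$-trajectories satisfies $\dot{\bm z}=-\theta(\xi_1-\xi_2)+O(|\bm z|+\delta)$. For a.e.\ $t$, the derivative of $\Phi(\bm z(t))$ equals that of any term attaining the maximum. Therefore
\[
\frac{\mathrm d}{\mathrm dt}\Phi(\bm z)=2\ip{\hat z}{\dot{\bm z}}\le C\delta^{2\kappa}+C|\bm z|(|\bm z|+\delta)\le C\big(\Phi(\bm z)+\delta^{2\kappa}\big).
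\]
Gronwall's inequality finishes the proof.
\end{proof}

\subsection{General convex regularizers}

\begin{theorem}[Universal rate]\label{thm:general}
Every $\cR$ satisfying (A1) has order $1/2$. The constant depends only on $\mu$, $M$, $\max_U|\varphi|$ and the Lipschitz constants of $\mathcal L$ and $\Psi$ on the relevant bounded sets. It does not otherwise depend on $m$, $n$ or $J$.
\end{theorem}

\begin{proof}
Take $\Phi(z)=|z|^2$. By monotonicity, $-\ip{\xi_1-\xi_2}{z}\le2\delta|\xi_1-\xi_2|\le C\delta$. Hence $\cR$ is $\frac12$-stable, and Step 1 of Proposition \ref{prop:reduce} gives $V\le V_N+C\sqrt h$ with a constant of the stated kind.

For the reverse inequality we sample the layers, as in the usual analysis of stochastic proximal gradient methods. Given $\bm u$, let the $t_k$ be independent and uniform on $\Omega_k$, and put $u^k=\bm u(t_k)$. For one sample, write $v^k=(x^{k+1}-x^k)/h$ and $e^k=x^k-\bm x(kh)$. Monotonicity of $\partial\cR$ and $G(u^k)\succeq0$ give, almost surely,
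\[
\ip{v^k-\dot{\bm x}(t_k)}{x^{k+1}-\bm x(t_k)}\le\ip{G(u^k)(x^{k+1}-x^k)}{x^{k+1}-\bm x(t_k)}\le Ch.
\]
Thus $\ip{v^k-\dot{\bm x}(t_k)}{e^k}\le Ch$. Also $e^{k+1}=e^k+h(v^k-\E\dot{\bm x}(t_k))$, and $e^k$ is independent of $t_k$. It follows that $\E|e^{k+1}|^2\le\E|e^k|^2+Ch^2$, and so $\E|e^N|^2\le Ch$.

Finally, $h\sum_k\varphi(u^k)$ has mean $\int_0^1\varphi(\bm u)$ and variance at most $Ch$. The expected objective of the network therefore exceeds the objective of $\bm u$ by at most $C\sqrt h$.
\end{proof}

\subsection{Polyhedral regularizers}

The Lyapunov function in the next proof is adapted from the theory of polyhedral Skorokhod maps \cite{DI,KV}.

\begin{theorem}[First-order rate]\label{thm:poly}
Every polyhedral $\cR$ satisfying (A1) is $1$-stable, and hence has order one.
\end{theorem}

\begin{proof}
Write $\cR(x)=\max_i(\ip{g_i}{x}+\gamma_i)$. Let $\mathcal N$ be the finite set of unit vectors $(g_i-g_j)/|g_i-g_j|$ with $g_i\ne g_j$. In the notation of Lemma \ref{lem:lyap}, $\xi_1-\xi_2$ is a convex combination of differences $g_i-g_j$ with $i$ active at $z_1^\sharp$ and $j$ active at $z_2^\sharp$. By monotonicity, it is a nonnegative combination of vectors $\nu\in\mathcal N$ with $\ip\nu e\ge0$.

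Let $\mathcal W$ be the finite family of subspaces spanned by subsets of $\mathcal N$, including $\{0\}$. Choose $\eta>0$ such that $|P_{W^\perp}\nu|\ge\eta$ for all $W\in\mathcal W$ and $\nu\in\mathcal N\setminus W$. Define
\[
c_0=0,\qquad c_{d+1}=c_d+\eta^{-2}(\sqrt{c_d}+3)^2,\qquad \Phi(z)=\max_{W\in\mathcal W}\big(|P_{W^\perp}z|^2+c_{\dim W}\,\delta^2\big).
\]
Then $\Phi(z)\ge|z|^2$ and $\Phi(0)\le c_n\delta^2$.

Let $W$ be a maximizer, $d=\dim W$ and $\hat z=P_{W^\perp}z$. Comparison with $\{0\}$ gives $|z-\hat z|\le\sqrt{c_d}\,\delta$, so $|e-\hat z|\le(\sqrt{c_d}+2)\delta$. For $\nu\in\mathcal N\setminus W$, comparison with $W+\R\nu$ gives
\[
\frac{\ip\nu{\hat z}^2}{|P_{W^\perp}\nu|^2}\ge(c_{d+1}-c_d)\delta^2,\qquad\text{and hence}\qquad|\ip\nu{\hat z}|\ge(\sqrt{c_d}+3)\delta.
\]
For such $\nu$, the inequality $\ip\nu e\ge0$ forces $\ip\nu{\hat z}>0$. For $\nu\in W$ we have $\ip\nu{\hat z}=0$. Thus $\ip{\xi_1-\xi_2}{\hat z}\ge0$, and Lemma \ref{lem:lyap} applies with $\kappa=1$.
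\end{proof}

\subsection{Tree-structured regularizers}

For curved norms, the thresholds in $\Phi$ can no longer be constant multiples of $\delta$. We use a different power of $\delta$ at each height.

\begin{theorem}[Fractional rates]\label{thm:tree}
The regularizer \eqref{eq:tree} of a tree of height $L$ is $\kappa_{q,L}$-stable, and hence has order $\kappa_{q,L}$.
\end{theorem}

\begin{proof}
Let $\eta=\delta^{\kappa_{q,L}}\le1$ and $r_i=4\eta^{2-s^{i-L}}$ for $0\le i\le L$. Since $(q-1)s=q$,
\begin{equation}\label{eq:scales}
4\delta=r_0\le r_1\le\dots\le r_L=4\eta,\qquad r_{i-1}^q\,r_i^{1-q}=4\eta^2.
\end{equation}
Define
\[
\Phi(z)=\max_{\mathcal S\subseteq\mathcal G}\Big(\sum_{j\notin\bigcup\mathcal S}z_j^2+\sum_{I\in\mathcal S}r_{\hgt(I)}^2\Big).
\]
Then $\Phi(z)\ge|z|^2$ and $\Phi(0)\le C\eta^2$. Let $\mathcal S$ be a maximizer, so that $\hat z$ is $z$ with the coordinates in $\bigcup\mathcal S$ set to zero. By the sum rule, $\xi_1-\xi_2=\sum_I\omega_I\Delta_I$, where $\Delta_I$ is the difference of two subgradients of $\|\cdot\|_q$ at $(z_1^\sharp)_I$ and $(z_2^\sharp)_I$. Applying \eqref{eq:clark} at both points and adding, we get
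\begin{equation}\label{eq:mono}
\ip{\Delta_I}{e_I}\ge c\,|e_I|\,|\Delta_I|^s.
\end{equation}

Fix $I$ with $\hat z_I\ne0$, and let $i=\hgt(I)$. No member of $\mathcal S$ contains $I$. Each member is therefore a proper subset of $I$ or disjoint from it. Comparison with $\mathcal S\cup\{I\}$ gives $|z_I|\ge|\hat z_I|\ge r_i$, whence $|e_I|\ge r_i/2$.

If $i=0$, the scalars $\hat z_I=z_I$ and $e_I$ have the same sign, and so $\ip{\Delta_I}{\hat z_I}\ge0$.

If $i\ge1$, compare $\mathcal S$ with the family obtained by deleting its members inside $I$. These have height at most $i-1$, so $|z_I-\hat z_I|^2\le|\mathcal G|\,r_{i-1}^2$. Thus $|e_I-\hat z_I|\le Cr_{i-1}$. By \eqref{eq:mono}, Young's inequality and \eqref{eq:scales},
\[
-\ip{\Delta_I}{\hat z_I}\le Cr_{i-1}|\Delta_I|-c\,r_i|\Delta_I|^s\le C\,r_{i-1}^q\,r_i^{1-q}\le C\eta^2.
\]
Summing over $I$ proves \eqref{eq:lyap}.
\end{proof}

\section{Optimality of the convergence rates}\label{sec:lower}

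In this section $\cR\not\equiv0$ is positively homogeneous, the loss is the squared loss, and $p$ and $\Psi$ are arbitrary but fixed. With $K=\partial\cR(0)$,
\[
\cR(x)=\max_{\xi\in K}\ip\xi x,\qquad \partial\cR(x)=\{\xi\in K:\ip\xi x=\cR(x)\}.
\]
Let $E$ be the span of $K$ and $\Pi$ the orthogonal projection onto $E$. Then $\cR\circ\Pi=\cR$ and $\partial\cR(\Pi x)=\partial\cR(x)$. Since $0\in K$, the set $K$ has nonempty interior in $E$.

The following informal picture explains the construction. Some samples force a row of $A$ to have maximal size but leave its sign free. Two further samples sit exactly at the activation threshold and need that sign to average to zero. The limit system can switch the sign arbitrarily fast, whereas a network shakes the state by at least a multiple of $h$. For the Euclidean norm, at distance $\rho$ from the origin, this weakens the pull toward the origin by about $(h/\rho)^2$. The equation $\dot\rho=h^2/\rho^2$ then gives $\rho\asymp h^{2/3}$. We must show that no choice of layers avoids this drift.

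\subsection{A family of test problems}

Fix a power of two $m>n$. For $0<a\le1$, we use the box
\[
U_a=[-a,a]^{m\times n}\times[0,1]\times[0,1],
\]
and write $\gamma=a^2$ and $\hat A=A/a$.

Let $w\in\{\pm1\}^n$. Take $n$ columns of a Hadamard matrix of order $m$, and change their signs so that the last row is $w$. This gives $S\in\{\pm1\}^{m\times n}$, with rows $S_1,\dots,S_{m-1},w$ and $S^\top S=m\,\mathrm{Id}$. The first $m-1$ rows span $\R^n$, because $m\,\mathrm{Id}-ww^\top$ is positive definite. Let $S^\pm$ be $S$ with last row $\pm w$, and put
\[
u^\pm=(aS^\pm,1,1),\qquad d(u)=\min_\pm\|\hat A-S^\pm\|_1+(1-\alpha)+(1-\lambda),
\]
where $\|\cdot\|_1$ is the entrywise norm. The parameters $u^+$ and $u^-$ have the same $G$, $\theta$ and $\varphi$. They act identically on any sample whose observation has last entry zero.

\begin{lemma}[Samples that pin the parameters]\label{lem:pin}
If $a$ is small enough, then for each $w$ there are finitely many pairs $(x_j^0,b_j)$, each $b_j$ having last entry zero, and vectors $\pi_j$ such that
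\[
\sum_j\ip{\pi_j}{x_j^N-x_j^*}\ge h\sum_{k=0}^{N-1}d(u^k)-Ch
\]
for all $N$ and all layers in $U_a$. Here $x_j^*$ is the terminal state of \eqref{eq:lim} for $\bm u\equiv u^+$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} Denote the rows of $\hat A$ by $\hat A_i$, and define
\[
\Delta(u)=\big(\alpha\hat A^\top\hat A-S^\top S,\ (\alpha\hat A_i-S_i)_{i<m},\ \alpha\lambda-1\big)\in\mathcal X:=\mathrm{Sym}_n\times(\R^n)^{m-1}\times\R.
\]
We claim that some linear functional $\ell$ on $\mathcal X$ satisfies
\begin{equation}\label{eq:ell}
\ell(\Delta(u))\ge d(u)+|\Delta(u)|\qquad\text{for all }u\in U_a.
\end{equation}
Consider the following quantities, each linear in $\Delta(u)$:
\[
\ell_1=\sum_{i<m}\ip{S_i}{S_i-\alpha\hat A_i},\qquad \ell_2=1-\alpha\lambda,\qquad \ell_3=|Sw|^2-\alpha|\hat Aw|^2.
\]
For $|t|\le1$ we have $1-\alpha t\ge\max\{1-\alpha,(1-t)/2\}$. Hence $\ell_1\ge c\,(1-\alpha+\sum_{i<m}\|\hat A_i-S_i\|_1)$. Clearly $\ell_2\ge1-\lambda$. Moreover,
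\[
\ell_3\ge n^2-\ip{\hat A_m}{w}^2-C\ell_1\ge n-|\ip{\hat A_m}{w}|-C\ell_1=\min_\pm\|\hat A_m\mp w\|_1-C\ell_1.
\]
Since $|\Delta(u)|\le Cd(u)$, a large multiple of $(C+1)\ell_1+\ell_2+\ell_3$ satisfies \eqref{eq:ell}.

\textbf{Step 2:} For $z\in\R^n$ and $\beta\in\R^{m-1}$, define a functional on $\mathcal X$ by
\[
\ell_{z,\beta}\big(Z,(f_i),\tau\big)=-\ip{Zz}{z}+\sum_{i<m}\beta_i\ip{f_i}{z}-\tau\cR(z).
\]
These functionals span the dual of $\mathcal X$. Indeed, if all of them vanish at a point, varying $\beta$ gives $f_i=0$. The two remaining terms have different degrees of homogeneity in $z$, so $Z=0$ and $\tau=0$. We can thus write $\ell=\sum_j\mu_j\ell_{z_j,\beta_j}$, independently of $a$. We choose
\[
x_j^0=z_j/\gamma,\qquad b_j=(\beta_j,0)/a,\qquad \pi_j=\mu_jz_j.
\]

\textbf{Step 3:} Drop the index $j$. Until $a$ is fixed below, the constants are independent of $\gamma\in(0,1]$. Let $\bar x^k$ be the states of the network whose layers all equal $u^+$, and let $\mathfrak D=h\sum_k|\Delta(u^k)|$.

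We have $\|G\|_2\le C\gamma$ and $|Bb|\le C$, and all subgradients lie in $K$. Hence $|x^k|\le C/\gamma$, the velocities are at most $C$, and $|\gamma x^k-z|\le C\gamma$. The same holds for $\bar x^k$. Lemma \ref{lem:basic}(2) gives $|x^k-\bar x^k|\le C\mathfrak D$.

Put $H(u,y)=-\alpha|\hat Ay|^2+\alpha\sum_{i<m}\beta_i\ip{\hat A_i}{y}-\alpha\lambda\cR(y)$. Take the inner product of \eqref{eq:net} with $\gamma x^{k+1}$, use $\ip{\xi^{k+1}}{x^{k+1}}=\cR(x^{k+1})$, and sum over $k$. This yields
\[
\frac\gamma2\big(|x^N|^2-|x^0|^2\big)=h\sum_kH(u^k,\gamma x^{k+1})+O(h).
\]
Subtract the same identity for $\bar x$. The left-hand side becomes $\ip{z}{x^N-\bar x^N}+O(\gamma\mathfrak D)$. On the right,
\begin{align*}
H(u^k,\gamma x^{k+1})-H(u^k,\gamma\bar x^{k+1})&=O(\gamma\mathfrak D),\\
H(u^k,\gamma\bar x^{k+1})-H(u^+,\gamma\bar x^{k+1})&=\ell_{\gamma\bar x^{k+1},\beta}(\Delta(u^k))=\ell_{z,\beta}(\Delta(u^k))+O(\gamma|\Delta(u^k)|).
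\end{align*}
Multiplying by $\mu_j$, summing over $j$ and using \eqref{eq:ell}, we obtain
\[
\sum_j\ip{\pi_j}{x_j^N-\bar x_j^N}\ge h\sum_kd(u^k)+(1-C\gamma)\mathfrak D-Ch.
\]
Fix $a$ so that $C\gamma\le1$ for each of the finitely many $w$. By Lemma \ref{lem:basic}(3), $\bar x_j^N=x_j^*+O(h)$, which completes the proof.
\end{proof}

From now on $a$ is fixed. For $g\in K$ and $v\in\R^n$, the \emph{test problem} $\mathcal T(g,v,w)$ has parameter set $U_a$ and the following samples, none of which depends on $N$:
\begin{itemize}
\item the pairs of Lemma \ref{lem:pin}, with labels $y_j=x_j^*-M_0\pi_j$ for a large constant $M_0$;
\item two samples, indexed by $\pm$, with $x_\pm^0=0$, $b_\pm=(\beta,\pm1)/a$ and $y_\pm=-v$, where $\beta$ is the least-norm solution of $\sum_{i<m}\beta_iS_i=g$.
\end{itemize}
If the layers are $u^{\sigma_k}$ with signs $\sigma_k$, the last two samples obey
\begin{equation}\label{eq:two}
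x_\pm^{k+1}=(1-m\gamma h)x_\pm^k+h\big(g\pm\sigma_kw-\xi_\pm^{k+1}\big),\qquad \xi_\pm^{k+1}\in\partial\cR(x_\pm^{k+1}).
\end{equation}
Let $Q_N$ be the minimum over all sign sequences of
\[
Q=\ip{v}{x_+^N+x_-^N}+\tfrac12|x_+^N|^2+\tfrac12|x_-^N|^2.
\]

\begin{lemma}\label{lem:Q}
For a suitable $M_0$, the test problem satisfies $Q_N\le J(V_N-V)+Ch$. The numbers $J$ and $C$ and the training data are bounded uniformly in $w$, in $g\in K$, and in $v$ ranging over a bounded set.
\end{lemma}

\begin{proof}
Define $V_*$ by $JV_*=\frac12\sum_j|M_0\pi_j|^2+|v|^2+J\Psi(\varphi(u^+))$. We first show that $V\le V_*$.

Let $\bm u=u^{\sigma(t)}$, where $\sigma$ changes sign at the multiples of a small $\tau>0$. The samples of Lemma \ref{lem:pin} end at $x_j^*$. For the other two, put $\bm z_\pm=\bm x_\pm\mp w\int_0^t\sigma$. Then $\dot{\bm z}_\pm=-m\gamma\bm x_\pm+g-\bm\xi_\pm$. Since $\ip gx\le\cR(x)$, we have $\ip{\dot{\bm z}_\pm}{\bm x_\pm}\le0$, and so $\frac{\mathrm d}{\mathrm dt}|\bm z_\pm|^2\le C\tau$. Thus $\bm x_\pm(1)\to0$ as $\tau\to0$, which proves $V\le V_*$.

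Now take arbitrary layers in $U_a$, and put $\bar d=h\sum_kd(u^k)$. Replace each layer by the nearer of $u^\pm$. By Lemma \ref{lem:basic}(2), this changes the sum of $Q$ and $J$ times the penalty by at most $C_1\bar d$, where $C_1$ is independent of $M_0$. Expanding the squares and using Lemma \ref{lem:pin}, we find that $J$ times the objective is at least
\[
JV_*+M_0(\bar d-Ch)+Q_N-C_1\bar d.
\]
Take $M_0=C_1$. All the constants have the stated uniformity.
\end{proof}

\subsection{Two consecutive layers near the threshold}

Let $g$ be an extreme point of $K$, and let $v_1$ satisfy $g\in\partial\cR(v_1)$; the choice $v_1=0$ is allowed. Consider the closed convex cone
\[
\mathcal C(g)=\{x\in E:\ip gx=\cR(x)\}.
\]
Fix a ball of $E$ contained in $K$, with center $g_0$ and radius $\varrho>0$. Let $v_0$ be the projection of $g-g_0$ onto $\mathcal C(g)$. Put $v=v_0+t_0\Pi v_1\in\mathcal C(g)$, where $t_0>0$ and $t_0|v_1|\le\varrho/2$. Then $|v|\le\operatorname{diam}K+\varrho/2$, and
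\begin{equation}\label{eq:acute}
\ip vx\ge\ip{g-g_0}{x}-\tfrac\varrho2|x|=\cR(x)-\ip{g_0}{x}-\tfrac\varrho2|x|\ge\tfrac\varrho2|x|,\qquad x\in\mathcal C(g).
\end{equation}

Consider $\mathcal T(g,v,w)$ for $N\ge2m\gamma$. Let $\sigma_k,x_\pm^k,\xi_\pm^k$ attain $Q_N$, and put $\eps_N=Q_N+h$. For a family $f=(f_\pm^k)_{1\le k\le N}$, let $\E_Nf$ be its average with weights proportional to $(1-m\gamma h)^{N-k}$. These numbers lie in $[e^{-2m\gamma},1]$, so each index has weight at least $c/N$.

\begin{lemma}\label{lem:good}
We have $h\le\eps_N\le J(V_N-V)+Ch$ and $\eps_N\to0$. Moreover, the following hold.
\begin{itemize}
\item[(1)] $\E_N\ip{g-\xi}{v_1}\le C\eps_N$ and $|\E_N(g-\xi)|\le C\sqrt{\eps_N}$.
\item[(2)] For each $N$ let $f$ be a nonnegative family, with $\sup_N\E_Nf<\infty$. For large $N$ there is $k=k(N)$ such that $f_+^k,f_+^{k+1}\le C$, and $X=\Pi x_+^k$, $Y=\Pi x_+^{k+1}$ satisfy
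\[
|X|,|Y|\le C_0\eps_N,\qquad \xi_+^k,\,\xi_+^{k+1}\to g,\qquad N(Y-X)-\sigma_k\Pi w\to0.
\]
Here $C_0=4e^{2m\gamma}/\varrho$ does not depend on $g$ or $w$.
\end{itemize}
\end{lemma}

\begin{proof}
Adding the two equations \eqref{eq:two} cancels the signs:
\[
x_+^k+x_-^k=h\sum_{i=1}^k(1-m\gamma h)^{k-i}\big(2g-\xi_+^i-\xi_-^i\big).
\]
For every $\xi\in K$, both $\ip{g-\xi}{v_0}$ and $\ip{g-\xi}{v_1}$ are nonnegative. Hence the linear part of $Q_N$ is nonnegative, and both its linear and its quadratic part are at most $\eps_N$. This proves $\eps_N\ge h$, assertion (1), and
\begin{equation}\label{eq:allk}
\ip{v}{x_+^k+x_-^k}\le e^{2m\gamma}\eps_N\qquad\text{for all }k.
\end{equation}
The upper bound on $\eps_N$ is Lemma \ref{lem:Q}, and $\eps_N\to0$ follows from Theorem \ref{thm:general}.

By (1), every weak limit of the distributions of $\xi$ under $\E_N$ is a probability measure on $K$ with barycenter $g$. Since $g$ is extreme, this measure is the Dirac mass at $g$. There are therefore $\eta_N\to0$ such that $\max_\pm|\xi_\pm^k-g|\le\eta_N$ for all but $o(N)$ indices $k$. By Markov's inequality, $f_+^k\le C$ for all but $N/4$ indices. For large $N$, two consecutive indices $k,k+1$ have both properties.

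By \eqref{eq:acute}, the closedness of the graph of $\partial\cR$, and the compactness of the unit sphere of $E$, there is $\eta_0>0$ such that
\[
\xi\in\partial\cR(x),\quad|\xi-g|\le\eta_0\quad\Longrightarrow\quad\ip vx\ge\tfrac\varrho4|\Pi x|.
\]
Applying this to both samples and using \eqref{eq:allk} gives $|X|,|Y|\le C_0\eps_N$. Finally, \eqref{eq:two} gives $N(Y-X)-\sigma_k\Pi w=g-\xi_+^{k+1}-m\gamma X\to0$.
\end{proof}

\subsection{Characterization of the first-order rate}

\begin{theorem}[First order characterizes polyhedrality]\label{thm:iff}
For positively homogeneous $\cR$, the following are equivalent.
\begin{itemize}
\item[(1)] $\cR$ is polyhedral.
\item[(2)] $\cR$ has order one.
\item[(3)] For the squared loss and the box $U_a$, and for every $J$, the quantity $N(V_N-V)$ is bounded above, uniformly in $N$ and over bounded sets of data.
\end{itemize}
\end{theorem}

\begin{proof}
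Theorem \ref{thm:poly} gives (1)$\Rightarrow$(2), and (2)$\Rightarrow$(3) is immediate. Assume (3). Apply Lemma \ref{lem:good}, with $v_1=0$ and $f=0$, to each extreme point $g$ and each $w$. By the uniformity in Lemma \ref{lem:Q}, we have $\eps_N\le D/N$ with $D$ independent of $g$ and $w$.

Along a subsequence, $NX$ and $NY$ converge. Since $\partial\cR$ has closed graph and is invariant under positive scaling, the limits belong to
\[
\mathcal C_D(g)=\{x\in\mathcal C(g):|x|\le C_0D\}.
\]
They differ by $\pm\Pi w$. The symmetric convex set $\mathcal C_D(g)-\mathcal C_D(g)$ thus contains $\Pi w$ for every $w$. It therefore contains $\Pi([-1,1]^n)$, and hence the unit ball of $E$. By John's theorem, $\mathcal C_D(g)$ contains a ball of $E$ of radius $1/(2n)$.

The cones of distinct extreme points $g,g'$ have disjoint interiors in $E$, because $\ip{g-g'}{x}=0$ on their intersection. Only finitely many balls of radius $1/(2n)$ with disjoint interiors fit into a ball of radius $C_0D$. Hence $K$ has finitely many extreme points, and $\cR$ is polyhedral.
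\end{proof}

A single point of curvature already forces a polynomial loss, for fixed data.

\begin{theorem}[The barrier $2/3$]\label{thm:curved}
Suppose that the positively homogeneous regularizer $\cR$ is $C^2$ near a point $v_1$ with $\nabla^2\cR(v_1)\ne0$. Then some test problem satisfies
\[
V_N-V\ge cN^{-2/3}\qquad\text{for all large }N.
\]
Such a point exists whenever $\cR$ is semialgebraic and not polyhedral.
\end{theorem}

\begin{proof}
Let $g=\nabla\cR(v_1)$ and $H=\nabla^2\cR(v_1)$. The point $g$ is the unique maximizer of $\ip{\cdot}{v_1}$ on $K$, so it is extreme. Since $\cR$ is globally Lipschitz and $C^2$ near $v_1$, we have $\cR(v_1+z)\le\ip{g}{v_1+z}+C|z|^2$ for all $z$. For $\xi\in K$ this gives $\ip{g-\xi}{v_1}\ge\ip{\xi-g}{z}-C|z|^2$. Maximizing over $z$, we get
\begin{equation}\label{eq:cap}
\ip{g-\xi}{v_1}\ge c\,|\xi-g|^2,\qquad\xi\in K.
\end{equation}

Choose $w$ with $Hw\ne0$, and note that $H\Pi=H$. Apply Lemma \ref{lem:good} with $f=\ip{g-\xi}{v_1}/\eps_N$. Let $t=C_2\eps_N$, where $C_2$ is so large that $X'=v_1+X/t$ and $Y'=v_1+Y/t$ lie in a ball around $v_1$ on which $\|\nabla^2\cR-H\|_2\le|Hw|/(2|w|)$. Monotonicity between the points $X$ and $X+tv_1=tX'$ gives
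\[
\ip{g-\nabla\cR(X')}{v_1}\le\ip{g-\xi_+^k}{v_1}\le C\eps_N.
\]
The same bound holds for $Y'$. By \eqref{eq:cap}, $|\nabla\cR(Y')-\nabla\cR(X')|\le C\sqrt{\eps_N}$.

On the other hand, $Y'-X'=(\sigma_k\Pi w+o(1))/(Nt)$, so this difference of gradients has norm at least $c/(N\eps_N)$. Thus $\eps_N\ge cN^{-2/3}$. The lower bound follows from $\eps_N\le J(V_N-V)+C/N$.

If $\cR$ is semialgebraic, it is $C^2$ on finitely many connected open sets with dense union. Suppose that the Hessian vanishes on all of them. On each set, $\cR$ then agrees with an affine function, which is a global minorant by convexity. By density, $\cR$ is the maximum of these functions, so it is polyhedral.
\end{proof}

\subsection{Tree-structured regularizers and total variation}

When norms overlap, the drift created by one term acts as a larger perturbation of the next. The iterated roots in the next proof come from the same mechanism as in Sturm's error bounds under facial reduction \cite{Sturm}.

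Let $\cR(x)=\sum_l\|D_lx\|_q$ be a finite sum, with $1<q\le2$ and linear maps $D_l$. Write $D_lx=(\rho_l(x),\tau_l(x))$, where $\rho_l(x)$ is the first component and $\tau_l(x)$ collects the others, if any.

\begin{definition}
A \emph{cascade of length} $L\ge1$ consists of disjoint nonempty index sets $\Lambda_1,\dots,\Lambda_L$ and vectors $v_1,\dots,v_L$ with the following properties, where $T_i(x)=\sum_{l\in\Lambda_i}|\tau_l(x)|$.
\begin{itemize}
\item[(C1)] $\rho_l(v_i)>0$ and $\tau_l(v_i)=0$ for $l\in\Lambda_i$, and $D_lv_i=0$ for $l\notin\Lambda_1\cup\dots\cup\Lambda_i$.
\item[(C2)] If $2\le i\le L$ and $\rho_l(x)\ge0$ for all $l\in\Lambda_i$, then $\sum_{l\in\Lambda_i}\rho_l(x)\le C(T_{i-1}(x)+T_i(x))$.
\item[(C3)] $T_L\not\equiv0$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:cascade}
If $\cR$ has a cascade of length $L$, then some test problem satisfies $V_N-V\ge cN^{-\kappa_{q,L}}$ for all large $N$.
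\end{proposition}

\begin{proof}
\textbf{Step 1:} We choose the test problem. We have $K=\sum_lD_l^\top\mathbb B_l$, where $\mathbb B_l$ is the $\ell_s$ unit ball of the appropriate dimension. Let $\Lambda=\bigcup_i\Lambda_i$, and let $g'$ be an extreme point of $K'=\sum_{l\notin\Lambda}D_l^\top\mathbb B_l$. Put $g=\sum_{l\in\Lambda}D_l^\top e_1+g'$.

By (C1), maximizing $\ip{\cdot}{v_1},\dots,\ip{\cdot}{v_L}$ successively over $K$ leaves the face $\sum_{l\in\Lambda}D_l^\top e_1+K'$. Hence $g$ is extreme in $K$, and $g\in\partial\cR(v_1)$. Since $T_L$ is a nonzero seminorm, there is a sign vector $w$ with $T_L(w)>0$. We use Lemma \ref{lem:good} for these $g,v_1,w$, and abbreviate $\eps=\eps_N$, which is at most $1$ for large $N$.

\textbf{Step 2:} We bound the subgradients level by level. At each state $x=x_\pm^k$, write $\xi=\sum_lD_l^\top\zeta_l$ with $\zeta_l\in\partial\|\cdot\|_q(D_lx)$. Put $t_i=\sum_{l\in\Lambda_i}|\zeta_l-e_1|$. By (C1), and by \eqref{eq:clark} at the points $D_lv_i$,
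\[
\ip{g-\xi}{v_i}=\sum_{j\le i}\sum_{l\in\Lambda_j}\ip{e_1-\zeta_l}{D_lv_i}\ge c\,t_i^s-C\sum_{j<i}t_j.
\]
Lemma \ref{lem:good}(1) and Jensen's inequality give
\[
\E_Nt_1^s\le C\eps,\qquad \E_Nt_i^s\le C\sqrt\eps+C\sum_{j<i}(\E_Nt_j^s)^{1/s}\quad(i\ge2).
\]
Since $s\ge2$, induction yields $\E_Nt_i^s\le C\eps^{s^{1-i}}$. Apply Lemma \ref{lem:good}(2) with $f=\sum_it_i^s/\eps^{s^{1-i}}$. At both selected layers,
\begin{equation}\label{eq:ti}
t_i\le C\eps^{s^{-i}}\to0,\qquad i=1,\dots,L.
\end{equation}

\textbf{Step 3:} We turn \eqref{eq:ti} into bounds on the states. Note that $D_l\Pi=D_l$. Let $x\in\{X,Y\}$ and $l\in\Lambda_i$. If $D_lx\ne0$, then $D_lx$ is a positive multiple of the vector with entries $\operatorname{sign}(\zeta_{l,j})|\zeta_{l,j}|^{s-1}$, and $\zeta_{l,1}\ge1/2$ for large $N$. Whether or not $D_lx$ vanishes, it follows that
\[
\rho_l(x)\ge0,\qquad|\tau_l(x)|\le C\,t_i^{s-1}\rho_l(x).
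\]
Since $|x|\le C_0\eps$, we get $T_1(x)\le Ct_1^{s-1}\eps$. For $i\ge2$, condition (C2) gives $T_i(x)\le Ct_i^{s-1}(T_{i-1}(x)+T_i(x))$. As $t_i\to0$, the last term can be absorbed, and $T_i(x)\le Ct_i^{s-1}T_{i-1}(x)$. Therefore
\[
T_L(x)\le C\eps^{\,1+(s-1)\sum_{i=1}^Ls^{-i}}=C\eps^{\,2-s^{-L}}.
\]
However, $T_L(X)+T_L(Y)\ge T_L(Y-X)=(T_L(w)+o(1))/N$. Thus $\eps\ge cN^{-\kappa_{q,L}}$. Since $\kappa_{q,L}<1$, the bound $\eps\le J(V_N-V)+C/N$ completes the proof.
\end{proof}

For $P\ge2$, the isotropic total variation of an image $(x_{i,j})_{0\le i,j<P}$ is
\[
\mathrm{TV}(x)=\sum_{i,j}\big|(x_{i+1,j}-x_{i,j},\ x_{i,j+1}-x_{i,j})\big|,
\]
where differences that leave the grid are omitted. The anisotropic version uses the $\ell_1$ norm at each pixel. It is polyhedral and so has order one.

\begin{theorem}[Sharp exponents]\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(1)] Let $\cR$ be the regularizer \eqref{eq:tree} of a tree of height $L\ge1$. Some test problem satisfies
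\[
cN^{-\kappa_{q,L}}\le V_N-V\le CN^{-\kappa_{q,L}}\qquad\text{for all large }N.
\]
\item[(2)] Let $\cR=\mathrm{TV}$. Some test problem satisfies $V_N-V\ge cN^{-\kappa}$ for all large $N$, where
\[
\kappa=\kappa_{2,2P-3}=\frac12+\frac1{2(4^{P-1}-1)}\le\frac12+4^{1-P}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:tree} and Proposition \ref{prop:cascade}, it suffices to construct the cascades.

(1) Take a chain $I_1\supsetneq\dots\supsetneq I_L$ with $|I_L|\ge2$. Choose $j_i\in I_i\setminus I_{i+1}$ for $i<L$, and $j_L\in I_L$. Let $\Lambda_i$ consist of the groups that contain $j_i$ but none of $j_1,\dots,j_{i-1}$. Then $I_i\in\Lambda_i$. Let $D_Ix=\omega_Ix_I$, with the coordinate $j_i$ listed first when $I\in\Lambda_i$, and let $v_i=e_{j_i}$.

Condition (C1) is immediate. For $i\ge2$ we have $j_i\in I_{i-1}\setminus\{j_{i-1}\}$, so $|x_{j_i}|\le CT_{i-1}(x)$. This gives (C2). Condition (C3) holds because $|I_L|\ge2$.

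(2) Call $\{(i,j):i+j=d\}$ the $d$-th diagonal. The \emph{successors} of $(i,j)$ are those of $(i+1,j)$ and $(i,j+1)$ that lie in the grid. Put $L=2P-3$, and let $\Lambda_d$ be the $(d-1)$-th diagonal for $1\le d\le L$. For a pixel $l=(i,j)\in\Lambda_d$, let $a_l(x)$ be the mean of $x$ over the successors of $l$, minus $x_l$. After an orthogonal change of coordinates in the $l$-th term of $\mathrm{TV}$, we may take
\[
\rho_l=(-1)^i\sqrt2\,a_l,\qquad\tau_l(x)=(x_{i+1,j}-x_{i,j+1})/\sqrt2
\]
if $l$ has two successors. If it has one, we take $\rho_l=(-1)^ia_l$, and there is no $\tau_l$. Let $v_d$ equal $-(-1)^i$ on the $(d-1)$-th diagonal and zero elsewhere. Then (C1) holds.

Any two adjacent pixels of a diagonal are the two successors of a common pixel. Hence $\sqrt2\,T_d(x)$ is the sum of the absolute differences of $x$ along the $d$-th diagonal. The $L$-th diagonal has two pixels, so (C3) holds.

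For (C2), let $d\ge2$ and suppose that $\rho_l(x)\ge0$ for all $l\in\Lambda_d$. Each $l\in\Lambda_d$ has a neighbor $l'$ on the same diagonal, whose first index has the opposite parity. Thus $a_l(x)a_{l'}(x)\le0$, and
\[
|a_l(x)|\le|a_l(x)-a_{l'}(x)|\le\sqrt2\,\big(T_{d-1}(x)+T_d(x)\big).\qedhere
\]
\end{proof}

\begin{remark}
For the $\ell_q$ norm on $\R^2$, the sharp exponent is $\kappa_{q,1}=q/(q+1)$, which tends to $1/2$ as $q\downarrow1$. The exponent of Theorem \ref{thm:general} therefore cannot be improved, even in dimension two.
\end{remark}

\begin{remark}
The lower bounds are worst-case statements. The training sets are constructed for the purpose, and we make no claim about typical data. For given $w$, the proofs apply to every compact $U$ with $\{u^+,u^-\}\subseteq U\subseteq U_a$, so a constraint such as $\lambda\ge1/2$ does not help. We took $m>n$ so that $A^\top A$ can be a multiple of the identity. When $\cR$ splits over blocks, as the group lasso does, one can carry out the construction in a single block and pad the matrices and data with zeros. This gives examples with $m\ll n$.
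\end{remark}

\section{Stability properties of the trained networks, uniformly in the depth}\label{sec:stab}

The objectives are nonconvex, and their minimizers need not be unique. A standard duality argument nevertheless transfers rates from the optimal values to the outputs.

\begin{theorem}[Convergence and stability of the outputs]\label{thm:stab}
Let $\cR$ have order $\kappa$, use the squared loss, and fix $(x_j^0,b_j)_{j=1}^J$. For Lebesgue almost every $y=(y_j)\in\R^{nJ}$, there are $X^*\in\R^{nJ}$ and $C$ with the following property. Perturb the initial states, observations and labels by at most $\eta\le1$. Take any $N$-layer network whose objective for the perturbed data is within $\epsilon\le1$ of the minimum. Then its vector $\tilde X$ of outputs satisfies
\[
|\tilde X-X^*|\le C\big(N^{-\kappa}+\eta+\epsilon\big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Regard $V$ and $V_N$ as functions of the labels. Put $F(y)=JV(y)-\frac12|y|^2$, and define $F_N$ likewise. The function $F$ is an infimum of affine functions with bounded slopes, so it is concave and Lipschitz. By Alexandrov's theorem, for almost every $y$ there is $C$ such that, with $X^*=-\nabla F(y)$,
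\[
F(y+z)\ge F(y)-\ip{X^*}{z}-C|z|^2\qquad\text{for }|z|\le1.
\]

Let $X$ be the output of the given network on the unperturbed inputs, and put $\omega=N^{-\kappa}+\eta+\epsilon\le3$. By Lemma \ref{lem:basic}(2), we have $|X-\tilde X|\le C\eta$, and the network is within $\epsilon+C\eta$ of optimal for the unperturbed data. Using it as a competitor for the labels $y+z$, we obtain
\[
F(y+z)\le F_N(y+z)+C\omega\le F_N(y)-\ip Xz+C\omega\le F(y)-\ip Xz+C\omega.
\]
Thus $\ip{X-X^*}{z}\le C(|z|^2+\omega)$. Choose $z$ in the direction of $X-X^*$, with $|z|=\sqrt{\omega/3}$.
\end{proof}

The same argument shows that the outputs of every minimizing sequence of the limit problem converge to $X^*$.

\section{Conclusion}\label{sec:concl}

The worst-case depth that the basic FBS-network needs to match its deep-layer limit is governed by the regularizer. Accuracy $\eps$ requires a number of layers of order $\eps^{-1}$ for polyhedral regularizers, $\eps^{-3/2}$ for the group lasso, and $\eps^{-(2-2^{-L})}$ for a tree-structured group lasso of height $L$. A number of order $\eps^{-2}$ always suffices, and isotropic total variation on large images needs almost that many. Two exponents remain undetermined. For the nuclear norm, our results give only the interval $[1/2,2/3]$. For isotropic total variation, they leave a window of width at most $4^{1-P}$. We also do not know whether generic data allow faster rates for non-polyhedral regularizers.

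\begin{thebibliography}{99}
\bibitem{LW1} X. Lin, C. Wu, Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (I): feed-forward systems, IMA J. Numer. Anal. (2025).
\bibitem{LW2} X. Lin, C. Wu, Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (II): learning problems, arXiv:2605.27133 (2026).
\bibitem{E} W. E, A proposal on machine learning via dynamical systems, Commun. Math. Stat. 5 (2017).
\bibitem{TvG} M. Thorpe, Y. van Gennip, Deep limits of residual neural networks, Res. Math. Sci. 10 (2023).
\bibitem{GL} K. Gregor, Y. LeCun, Learning fast approximations of sparse coding, Proc. ICML (2010).
\bibitem{Rulla} J. Rulla, Error analysis for implicit approximations to solutions to Cauchy problems, SIAM J. Numer. Anal. 33 (1996).
\bibitem{NSV} R. H. Nochetto, G. Savar\'e, C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, Comm. Pure Appl. Math. 53 (2000).
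\bibitem{DF} T. Donchev, E. Farkhi, Stability and Euler approximation of one-sided Lipschitz differential inclusions, SIAM J. Control Optim. 36 (1998).
\bibitem{CS} T. H. Cao, H. Saoud, Convergence and stability of a catching-up algorithm for differential inclusions with maximally monotone operators, arXiv:2604.10774 (2026).
\bibitem{Veliov} V. Veliov, On the time-discretization of control systems, SIAM J. Control Optim. 35 (1997).
\bibitem{Sandberg} M. Sandberg, Convergence of the forward Euler method for nonconvex differential inclusions, SIAM J. Numer. Anal. 47 (2008).
\bibitem{SBD} S. Sager, H. G. Bock, M. Diehl, The integer approximation error in mixed-integer optimal control, Math. Program. 133 (2012).
\bibitem{DI} P. Dupuis, H. Ishii, On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications, Stochastics Stochastics Rep. 35 (1991).
\bibitem{KV} P. Krej\v{c}\'{\i}, A. Vladimirov, Lipschitz continuity of polyhedral Skorokhod maps, Z. Anal. Anwendungen 20 (2001).
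\bibitem{JMOB} R. Jenatton, J. Mairal, G. Obozinski, F. Bach, Proximal methods for hierarchical sparse coding, J. Mach. Learn. Res. 12 (2011).
\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000).
\bibitem{BG} I. B\'ar\'any, V. S. Grinberg, On some combinatorial questions in finite-dimensional spaces, Linear Algebra Appl. 41 (1981).
\bibitem{Clarkson} J. A. Clarkson, Uniformly convex spaces, Trans. Amer. Math. Soc. 40 (1936).
\bibitem{Phelps} R. R. Phelps, Lectures on Choquet's Theorem, 2nd ed., Springer, 2001.
\bibitem{Schneider} R. Schneider, Convex Bodies: The Brunn--Minkowski Theory, 2nd ed., Cambridge University Press, 2014.
\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{vdD} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
\end{thebibliography}

\appendix
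\section{Appendix}

\subsection{Background results}

\begin{theorem}[B\'ar\'any--Grinberg \cite{BG}]\label{thm:BG}
Let $Z_0,Z_1,\dots$ be subsets of the unit ball of a norm on $\R^d$, each containing $0$ in its convex hull. There are $z_k\in Z_k$ such that every partial sum $z_0+\dots+z_i$ has norm at most $2d$.
\end{theorem}

We also use the following classical facts.
\begin{itemize}
\item (Clarkson \cite{Clarkson}) For $s\ge2$, one has $\|\frac{\zeta+\zeta'}2\|_s^s+\|\frac{\zeta-\zeta'}2\|_s^s\le\frac12(\|\zeta\|_s^s+\|\zeta'\|_s^s)$.
\item (Bauer, see \cite{Phelps}) A probability measure on a compact convex set whose barycenter is an extreme point is the Dirac mass at that point.
\item (John, see \cite{Schneider}) A convex body in $\R^d$ with nonempty interior contains an ellipsoid whose dilation by $d$ about its center contains the body.
\item (Alexandrov, see \cite{RW}) A finite convex function on $\R^d$ has a second-order Taylor expansion at almost every point.
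\item (Cell decomposition, see \cite{vdD}) For a semialgebraic function on $\R^n$, there are finitely many connected open sets with dense union on each of which it is $C^2$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:basic}}

\begin{proof}
(1) The proximal map is nonexpansive and fixes $0$, so $|x^{k+1}|\le(1+h\mu)|x^k|+h\mu$. In continuous time, $G\succeq0$ and $\ip{\bm\xi}{\bm x}\ge0$ give $|\bm x(t)|\le|x^0|+\mu t$. The remaining bounds follow from (A1).

(2) Observe that
\[
\tilde x^{k+1}=\operatorname{prox}_{h\theta_k\cR}\big(\tilde x^k-h\tilde G_k\tilde x^k+h\tilde B_k\tilde b+h(\theta_k-\tilde\theta_k)\tilde\xi^{k+1}\big).
\]
Now use nonexpansiveness and the discrete Gronwall inequality.

(3) We follow the argument of \cite{Rulla,NSV}. Let $v^k=(x^{k+1}-x^k)/h$, let $\bm z$ be the piecewise linear interpolant of the states, and put
\[
\mathcal E_k=\cR(x^k)-\cR(x^{k+1})-\ip{\xi^{k+1}}{x^k-x^{k+1}}\ge0.
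\]
On $\Omega_k$, the subgradient inequalities at $x^{k+1}$ and $\bm x$, together with convexity, give
\[
-\ip{\xi^{k+1}-\bm\xi}{\bm z-\bm x}\le\cR(\bm z)-\cR(x^{k+1})-\ip{\xi^{k+1}}{\bm z-x^{k+1}}\le\mathcal E_k.
\]
Hence $\frac12\frac{\mathrm d}{\mathrm dt}|\bm z-\bm x|^2\le Ch|\bm z-\bm x|+\theta\mathcal E_k$.

We have $\mathcal E_0\le Ch$. For $k\ge1$, the identity $\theta(\xi^{k+1}-\xi^k)=v^{k-1}-v^k-hGv^{k-1}$ yields
\[
\theta\mathcal E_k\le h\theta\ip{\xi^{k+1}-\xi^k}{v^k}\le\frac h2\big(|v^{k-1}|^2-|v^k|^2\big)+Ch^2.
\]
Therefore $\sum_k\theta\mathcal E_k\le Ch$. Integrating, we obtain $\|\bm z-\bm x\|_\infty^2\le Ch\|\bm z-\bm x\|_\infty+Ch^2$, which proves the claim.
\end{proof}

\end{document}
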